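# The price of an estimable distribution: a sharp impossibility result for all estimators in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far an estimator can reduce the risk of least squares in Gaussian linear regression if its finite-sample distribution is to be estimable with a prescribed uniform accuracy. For accuracy $\varepsilon$ in Wasserstein distance, the largest reduction is found up to absolute constants for every design and every linear parameter of interest. For prediction with $k$ regressors it has order $\min\{k,\varepsilon k^{2/3}\}$, and the exact asymptotic constant is obtained. In total variation there is a zero-one law at a reduction in loss of order $k^{3/4}$. These bounds are attained by model averaging estimators.

*AMS subject classifications:* primary 62C20, 62J05; secondary 62E15, 62F40, 62J07.
*Keywords and phrases:* model averaging, shrinkage, estimation of distribution, uniform consistency, information inequality, Wasserstein distance.

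## 1. Introduction

Model averaging, model selection and shrinkage are used because they can have smaller risk than least squares in the unrestricted model. The estimator of Leung and Barron [13] is a standard example. Pötscher [16] derived its distribution for two candidate models. He proved, for one restricted coefficient and asymptotically orthogonal blocks of regressors, that its cumulative distribution function (cdf) cannot be estimated uniformly consistently, and he suggested that other averaging schemes typically share this defect. Is an inestimable distribution then the unavoidable price of a smaller risk, or could better weights avoid it? If there is a price, how large is it? We answer these questions for the class of all estimators and any number $k$ of regressors.

Let $\tau_1^2\ge\dots\ge\tau_p^2$ be the eigenvalues of the covariance matrix of the least squares estimator of the parameter of interest. Consider all estimators whose distribution can be estimated uniformly to within $\varepsilon$ in Wasserstein distance. Our main result (Theorem 4) is that the largest reduction in quadratic risk they can achieve at any given point equals, up to absolute constants,

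$$\sum_{j=1}^p\min\{\tau_j^2,\ \varepsilon\,\tau_j\,j^{-1/3}\}.$$

For prediction loss this has order $\min\{k,\varepsilon k^{2/3}\}$. Theorem 6 gives the exact asymptotic constant, which is attained by averages of two models that dominate least squares.

We also treat cdfs and total variation, the terms in which the problem is posed in [16]. For a single contrast, any fixed relative gain in risk makes the cdf inestimable (Theorem 1). For the whole vector, a reduction in prediction loss of $o(k^{3/4})$ is compatible with uniformly consistent estimation in total variation, whereas at order $k^{3/4}$ the minimax error tends to one (Theorem 8). For Lipschitz estimators the threshold is $k^{2/3}$ (Theorem 10). Thus the phenomenon found in [16] is universal for bounded $k$. For growing $k$, however, there are model averaging estimators that dominate least squares, with an unbounded gain, and escape it.

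Impossibility results for particular estimators, with $k$ fixed, are given in [10, 11, 12, 17]. The closest general result we know is due to Beran [3]. It ties consistency of the parametric bootstrap to local asymptotic equivariance, which excludes superefficiency by the convolution theorem [7]. That result is qualitative and concerns a fixed dimension; see [2] for bootstrapping Stein's estimator in growing dimension. Chatterjee and Mukhopadhyay [4] look for model averaging estimators that combine good risk with a valid bootstrap, under fixed-parameter asymptotics. Bounds valid for all estimators are known for two different problems, the size of honest confidence balls [14] and the trade-off between bias and variance [5].

Our tools are classical. The Neyman–Pearson argument in Section 3 is adapted from [1, 15]. Section 4 combines a bound of van Trees type [6] with the idea, due to Hodges and Lehmann [8], of reading information bounds as differential inequalities. Section 5 uses spherical mixtures that are hard to detect, as in [14].

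## 2. The estimators and their finite-sample distributions

The data follow

$$Y=X\beta+u,\qquad u\sim N(0,\sigma^2I_n),\qquad \beta\in\mathbb R^k,$$

where $X$ is non-stochastic of rank $k$ and $\sigma^2$ is known, as in [13, 16]. [The impossibility statements hold a fortiori for unknown $\sigma^2$. The constructions use its value.] The parameter of interest is $A\beta$, where $A$ is $p\times k$ of rank $p$. An *estimator* $\tilde\beta$ is any Borel function of $Y$ and an independent randomization variable. Let $L_\beta$ be the distribution of $A(\tilde\beta-\beta)$ under $\beta$, and put $R(\beta)=\mathbb E_\beta\|A(\tilde\beta-\beta)\|^2$.

Let $\tau_1^2\ge\dots\ge\tau_p^2>0$ be the eigenvalues of $\sigma^2A(X'X)^{-1}A'$. The unrestricted least squares estimator $\hat\beta(U)$ has risk $R_U=\sum_j\tau_j^2$. *Prediction loss* is the case $A=\sigma^{-1}(X'X)^{1/2}$. Then the loss is $\ell=\|X(\tilde\beta-\beta)\|^2/\sigma^2$, all $\tau_j$ equal one, and $R_U=k$.

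An estimator $\hat L$ of $L_\beta$ is any probability measure depending measurably on the data, possibly with randomization. This includes the bootstrap and subsampling. With $W_2$ the quadratic Wasserstein distance, define the minimax errors

$$e_W=\inf_{\hat L}\sup_\beta\big[\mathbb E_\beta W_2^2(\hat L,L_\beta)\big]^{1/2},\qquad e_{TV}=\inf_{\hat L}\sup_\beta\mathbb E_\beta\sup_B|\hat L(B)-L_\beta(B)|,$$

where $B$ ranges over the Borel sets. Restricting $B$ to closed convex sets or to closed half-spaces defines $e_C$ and $e_H$, with outer expectations if necessary. Thus $e_H\le e_C\le e_{TV}$, and $e_H$ is the error in estimating the cdfs of all contrasts simultaneously.

**Canonical form.** Take a singular value decomposition $\sigma A(X'X)^{-1/2}=O_1[\operatorname{diag}(\tau_j):0]O_2$. Let $\theta$, $V$ and $\delta$ be the images of $\beta$, $\hat\beta(U)$ and $\tilde\beta$ under $\sigma^{-1}O_2(X'X)^{1/2}$. Then

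$$V=\theta+Z,\qquad Z\sim N(0,I_k),$$

and $A(\tilde\beta-\beta)$ is an orthogonal transform of $(\tau_j(\delta_j-\theta_j))_{j\le p}$. The residuals are independent of $V$ and have a known law, so they count as randomization. We index $L$ and $R$ by $\theta$ when convenient. By translation, the point at which the risk is evaluated may be taken to be zero.

We write $\mathbb E^s$ and $\mathbb P^s$ when $\theta\sim N(0,sI_k)$ is drawn independently of $Z$. In this model

$$\zeta=\theta-sZ\sim N(0,s(1+s)I_k)\ \text{ is independent of the data}. \tag{1}$$

Also, by Pinsker's inequality, the marginal law of $V$ satisfies

$$d_{TV}\big(N(0,(1+s)I_k),N(0,I_k)\big)\le s\sqrt{k/8}. \tag{2}$$

**Averages of two models.** Let $M_R\subset\mathbb R^k$ be a linear subspace of dimension $k_1$, let $q=k-k_1$, and let $\hat\beta(R)$ be the restricted least squares estimator. We shall use estimators

$$\tilde\beta=\hat\lambda\hat\beta(R)+(1-\hat\lambda)\hat\beta(U),\qquad 0\le\hat\lambda\le1, \tag{3}$$

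where $\hat\lambda$ depends on $T=\|X\hat\beta(U)-X\hat\beta(R)\|^2/\sigma^2$ and possibly on the randomization. The estimator in [16] has $\hat\lambda=[1+\exp(\alpha(T-2q))]^{-1}$. Under prediction loss, the $k_1$ error coordinates along $M_R$ are standard normal and independent of the others. In proofs about (3) we drop these coordinates, so that $\theta,V,Z\in\mathbb R^q$, $T=\|V\|^2$ and $\delta=(1-\hat\lambda)V$.

Finally, $\|\cdot\|_m$ is the $L^m$-norm of a random variable, and the constant $C$ may change from line to line.

## 3. Estimation of the cdf of a single contrast

Let $p=1$, and let $F_\beta=\mathbb P_\beta(A\tilde\beta\le A\beta)$ be the value at zero of the cdf of $L_\beta$. Put $\beta(t)=\beta+t\sigma^2(X'X)^{-1}A'/\tau_1$. Part 2 below is a counterpart, for arbitrary estimators and designs, of Theorem 13 in [16].

**Theorem 1.**

1. *For every estimator $\tilde\beta$, every $\beta$, and every estimator $\hat F$,*

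$$1-\frac{R(\beta)}{R_U}\le\int_0^\infty2te^{-t^2/2}\big(F_{\beta(t)}-F_{\beta(-t)}\big)\,dt\le10\,\sup_t\big[\mathbb E_{\beta(t)}(\hat F-F_{\beta(t)})^2\big]^{1/2}. \tag{4}$$

2. *Consider any sequence of designs, contrasts, estimators and parameters $\beta$ with $\limsup R(\beta)/R_U\le1-\gamma$, where $\gamma>0$. Let $0<\delta_0<\gamma/4$. There is a $\rho_0$, depending only on $\gamma$ and $\delta_0$, such that $\hat F-F_\beta\to0$ in $\mathbb P_\beta$-probability implies*

$$\sup_{|t|\le\rho_0}\mathbb P_{\beta(t)}\big(|\hat F-F_{\beta(t)}|>\delta_0\big)\to1.$$

*Proof.* We may take $O_1=1$. After translation, $\beta(t)$ then corresponds to $\theta=(t,0,\dots,0)'$, and we use $t$ as the index. For $t>0$ the signed measure $\mathbb P_0-e^{-t^2/2}\mathbb P_t$ has $\mathbb P_0$-density $1-e^{t(V_1-t)}$, so it is smallest on the event $\{V_1>t\}$. Evaluating it on $\{\delta_1>t\}$ gives

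$$\mathbb P_0(\delta_1>t)\ge\Phi(-t)+e^{-t^2/2}(1/2-F_t).$$

In the same way,

$$\mathbb P_0(\delta_1\le-t)\ge\Phi(-t)+e^{-t^2/2}(F_{-t}-1/2).$$

Add these inequalities, multiply by $2t$ and integrate. This proves the first inequality in (4).

Suppose the supremum in (4) equals $\varepsilon<\infty$, and let $m(t)=\mathbb E_t\hat F$. Then $|m(t)-F_t|\le\varepsilon$ and $|m'(t)|=|\operatorname{Cov}_t(\hat F,V_1)|\le\varepsilon$. Hence $F_t-F_{-t}\le2\varepsilon(1+t)$, and the integral is at most $4(1+\sqrt{\pi/2})\varepsilon\le10\varepsilon$.

For Part 2 choose $\rho_0$ with $\gamma/4-e^{-\rho_0^2/2}/2>\delta_0$. The weight in (4) has total mass $2$, of which $2e^{-\rho_0^2/2}$ lies beyond $\rho_0$. So there are points $t\in[-\rho_0,\rho_0]$ with

$$|F_t-F_0|\ge\gamma/4-e^{-\rho_0^2/2}/2-o(1).$$

By contiguity, $\hat F-F_0\to0$ in probability also under these $\mathbb P_t$. □

**Remark 2.** Soft thresholding of $V_1$ at level $c$ has $F_t=\Phi(c)$ for $t\ge0$ and $F_t=\Phi(-c)$ for $t<0$. As $c\to0$, its relative gain at zero and the integral in (4) are both $(4+o(1))c/\sqrt{2\pi}$. Taking $\hat F=1/2$ shows that (4) is sharp apart from the value of the constant $10$.

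## 4. Estimation in Wasserstein distance: the trade-off with risk

Define

$$\Gamma(\varepsilon)=\sup\{R_U-R(\beta):\ \tilde\beta\text{ is an estimator with }e_W\le\varepsilon\},$$

which does not depend on $\beta$. The bound on $\Gamma$ rests on two observations. An estimator with small spread at one point must have small spread at typical points nearby, since otherwise its spread could not be estimated. But small spread over a region forces a varying bias, which cannot be estimated either. The next proposition balances these effects.

**Proposition 3.** *Consider prediction loss. Suppose $R(0)<\infty$, and suppose $\hat L$ satisfies $\mathbb E_\theta W_2^2(\hat L,L_\theta)\le\varepsilon^2$ for all $\theta$. Then there is a continuously differentiable $f$ on $[0,\infty)$ with*

$$\sqrt k-\sqrt{R(0)}\le f(0)+\varepsilon,\qquad \frac{s}{1+2s}f(s)_+^2+\frac2kf'(s)^2\le\varepsilon^2\quad(s>0). \tag{5}$$

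*In particular, $k-R(0)\le7\varepsilon k^{2/3}$.*

*Proof.* The measures $\mathbb P_\theta$ are equivalent. Hence $\hat L$ almost surely has a finite second moment, and so does every $L_\theta$. Let $\mu(\theta)$ and $\hat\mu$ be the means of $L_\theta$ and $\hat L$. Let $S(\theta)$ and $\hat S$ be the square roots of the traces of their covariance matrices. Centering a coupling and using the triangle inequality in $L^2$ gives

$$\mathbb E_\theta\|\hat\mu-\mu(\theta)\|^2+\mathbb E_\theta(\hat S-S(\theta))^2\le\varepsilon^2. \tag{6}$$

Put $m(\theta)=\mathbb E_\theta\hat S$. Differentiating the Gaussian density shows that $m$ has bounded first and second derivatives, and that its Laplacian satisfies

$$|\Delta m(\theta)|=|\operatorname{Cov}_\theta(\hat S,\|Z\|^2)|\le(2k\operatorname{Var}_\theta\hat S)^{1/2}.$$

Likewise $\mathbb E_\theta\hat\mu$ is Lipschitz in $\theta$. By (6), $S$ and $\mu$ grow at most linearly, so all expectations below exist.

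Let $f(s)=\sqrt k-\mathbb E^sm(\theta)$ and $\bar f(s)=\sqrt k-\mathbb E^sS(\theta)$. The first claim in (5) follows from $S(0)^2\le R(0)$ and $|m(0)-S(0)|\le\varepsilon$. The heat equation gives $f'(s)=-\frac12\mathbb E^s\Delta m(\theta)$. Therefore

$$\mathbb E^s(\hat S-S(\theta))^2=\mathbb E^s\operatorname{Var}_\theta\hat S+\mathbb E^s(m(\theta)-S(\theta))^2\ge\frac2kf'(s)^2+(f(s)-\bar f(s))^2. \tag{7}$$

By (1), $\mathbb E^s\langle\delta,\zeta\rangle=0$. Also $\mathbb E_\theta\langle\delta,Z\rangle\le\sqrt k\,S(\theta)$. Thus

$$-\mathbb E^s\langle\mu(\theta),\theta\rangle=sk-\mathbb E^s\langle\delta,\theta\rangle=s\big(k-\mathbb E^s\langle\delta,Z\rangle\big)\ge s\sqrt k\,\bar f(s). \tag{8}$$

The left side equals $\mathbb E^s\langle\hat\mu-\mu(\theta),\zeta\rangle$, because $\zeta$ is independent of $\hat\mu$ and $Z$ is independent of $\theta$. The Cauchy–Schwarz inequality yields

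$$\mathbb E^s\|\hat\mu-\mu(\theta)\|^2\ge\frac{(\mathbb E^s\langle\mu(\theta),\theta\rangle)^2}{s(1+s)k}\ge\frac s{1+s}\bar f(s)_+^2. \tag{9}$$

Since $f_+\le\bar f_++|f-\bar f|$, another application of that inequality gives

$$\frac s{1+2s}f_+^2\le\frac s{1+s}\bar f_+^2+(f-\bar f)^2.$$

Now (6), (7) and (9) prove (5).

By (5), $f(0)\le\varepsilon(\sqrt{2+1/s}+s\sqrt{k/2})$ for all $s>0$. Taking $s=k^{-1/3}$ gives $\sqrt k-\sqrt{R(0)}\le3.5\,\varepsilon k^{1/6}$. Finally, $k-R(0)\le2\sqrt k(\sqrt k-\sqrt{R(0)})$. □

**Theorem 4.** *There is an absolute constant $c>0$ such that, for every design, every $A$ and every $\varepsilon>0$,*

$$c\sum_{j=1}^p\min\{\tau_j^2,\varepsilon\tau_jj^{-1/3}\}\ \le\ \Gamma(\varepsilon)\ \le\ 14\sum_{j=1}^p\min\{\tau_j^2,\varepsilon\tau_jj^{-1/3}\}. \tag{10}$$

*At $\beta=0$ the lower bound is attained by a data-dependent average of least squares estimators in linear submodels.*

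*Proof. Step 1: the upper bound.* We may assume $R(0)<\infty$. By continuity of the bound in $\varepsilon$, we may also assume that some $\hat L$ achieves the error $\varepsilon$.

For $0<t<\tau_1$ let $N=\#\{j:\tau_j>t\}$. The map $(x_j)_{j\le p}\mapsto(x_j/\tau_j)_{j\le N}$ is $1/t$-Lipschitz. So the image of $\hat L$ estimates the law of $(\delta_j-\theta_j)_{j\le N}$ with error at most $\varepsilon/t$. Fix $\theta_j=0$ for $j>N$ and regard the corresponding $V_j$ as randomization. Proposition 3 in dimension $N$ gives

$$\sum_{j\le N}(1-\mathbb E_0\delta_j^2)\le\min\{N,7\varepsilon N^{2/3}/t\}\le\sum_{j\le N}\min\{1,7\varepsilon j^{-1/3}/t\}.$$

Multiply by $2t$ and integrate over $t$ to obtain

$$R_U-R(0)\le\sum_j\int_0^{\tau_j}\min\{2t,14\varepsilon j^{-1/3}\}\,dt.$$

This implies the upper bound.

*Step 2: the estimator.* Split $\{1,\dots,p\}$ into the blocks $B_i=\{j\le p:2^i\le j<2^{i+1}\}$, $i\ge0$. Define

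$$\xi_i=2^{-i/12}\sum_{l\ge i}2^{-7l/12}\sum_{j\in B_l}(V_j^2-1),\qquad w(v)=\frac1{1+v_+^2}.$$

For $h>0$ and $j\in B_i$ set

$$\delta_j=(1-\hat\lambda_j)V_j,\qquad\hat\lambda_j=\min\{1,h2^{-i/3}/\tau_j\}\,w(\xi_i),$$

and let $\delta_j=V_j$ for $j>p$. Since $0\le\hat\lambda_j\le1$, this is a convex combination of coordinate projections of $V$. [Signal in a later block switches off the shrinkage in the earlier blocks. This prevents the errors of the different blocks from accumulating.]

Let $u_l=\sum_{j\in B_l}\theta_j^2$, $x_i=\mathbb E_\theta\xi_i$ and $\gamma_i=2^{-i/6}$. The definition of $\xi_i$ gives

$$x_i\ge2^{-2i/3}u_i,\qquad x_{i+1}\le2^{-1/12}x_i, \tag{11}$$

as well as

$$\operatorname{Var}_\theta\xi_i\le2^{-i/6}\sum_{l\ge i}2^{-7l/6}(2^{l+1}+4u_l)\le19\gamma_i^2(1+x_i).$$

At $\theta=0$ the Cauchy–Schwarz inequality therefore gives

$$\mathbb E_0[w(\xi_i)Z_j^2]\ge\frac{(\mathbb E|Z_j|)^2}{\mathbb E_0(1+\xi_i^2)}\ge\frac1{10\pi}.$$

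Using $1-(1-\hat\lambda_j)^2\ge\hat\lambda_j$ and $2^i\le j$, we obtain

$$R_U-R(0)\ge\frac1{10\pi}\sum_j\min\{\tau_j^2,h\tau_jj^{-1/3}\}. \tag{12}$$

*Step 3: estimating its distribution.* Take $\hat L=\bigotimes_{j\le p}N(0,\tau_j^2(1-\hat\lambda_j)^2)$. Let $Z^*$ be an independent copy of $Z$, and let $\xi_i^*$ be computed from $\theta+Z^*$. Generating both $\hat L$ and $L_\theta$ from $Z^*$ gives

$$\mathbb E_\theta W_2^2(\hat L,L_\theta)\le2h^2\sum_i2^{-2i/3}\,\mathbb E_\theta\Big[(w(\xi_i)-w(\xi_i^*))^2\sum_{j\in B_i}Z_j^{*2}+w(\xi_i^*)^2u_i\Big]. \tag{13}$$

Put $a_i=\min\{x_i,1/x_i\}$, with $a_i=0$ if $x_i=0$. We claim that

$$\|w(\xi_i)-w(x_i)\|_4^2\le C\gamma_i^2(a_i+\gamma_i^2).$$

For $x_i>1$ this follows from the third bound of Lemma 11 in the Appendix. For $x_i\le1$ it follows from the first bound of that lemma, because $|w(v)-w(x)|\le|v-x|(2x+|v-x|)$ for $x\ge0$.

The second bound of the lemma and (11) give $2^{-2i/3}u_i\,\mathbb E_\theta w(\xi_i^*)^2\le Ca_i$. Moreover, $\|\sum_{j\in B_i}Z_j^{*2}\|_2\le\sqrt3\,2^i$ and $2^{i/3}\gamma_i^2=1$. So the right side of (13) is at most $Ch^2\sum_i(a_i+\gamma_i^2)$.

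By the geometric decrease in (11), this last sum is bounded by an absolute constant, whatever $\theta$ is. Hence $e_W\le C_0h$ with an absolute $C_0\ge1$. Take $h=\varepsilon/C_0$ in (12). □

We next find the exact constant under prediction loss. Call an absolutely continuous function $y$ on $[0,\infty)$ a *profile* if

$$y'(x)^2+xy(x)^2\le1\quad\text{almost everywhere},$$

and let $\kappa$ be the supremum of $y(0)$ over all profiles. [Numerical integration gives $\kappa\approx1.54$. This value is not used below.] A profile is *regular* if it is nonincreasing, $(1+x)y(x)$ lies between two positive constants, and $(1+x)^2|y'(x)|$ is essentially bounded. We set $y(x)=y(0)$ for $x<0$. By Lemma 12, regular profiles have the same supremum $\kappa$.

**Proposition 5.** *Fix a regular profile $y$. Let $r=(2q^2)^{1/3}$ and $0<h\le1/y(0)$, and consider the estimator (3) with*

$$\hat\lambda=h\,y\big((T-q)/r\big).$$

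*Under prediction loss the following hold for large $q$. The constants depend only on $y$, and the remainders, as $q\to\infty$, are uniform in $h$ and $k_1$.*

1. *$e_W\le(1+o(1))h\sqrt r$.*
2. *$R(\beta)<k$ for all $\beta$, and $R(\beta)\le k_1+q(1-hy(0)+o(h))^2$ for $\beta\in M_R$.*
3. *If $hy(0)\le1/2$, then $e_{TV}\le Ch\sqrt r$, and $\delta$ is a Lipschitz function of $V$ with constant $1+Ch\sqrt r$.*

*Proof.* Put $x=\|\theta\|^2/r$ and $\gamma=\sqrt q/r$. Then $\gamma\to0$ and $\gamma^2q=r/2$. With $Z^*$ an independent copy of $Z$, define

$$\xi=\frac{T-q}r,\qquad\xi^*=\frac{\|\theta+Z^*\|^2-q}r,\qquad\hat\xi=\frac{T+\|Z^*\|^2-2q}r.$$

Since $r\le q$, each of these has mean $x$ and variance at most $4\gamma^2(1+x)$. So Lemma 11 applies to all three.

*Part 1.* Let $\hat L$ be the conditional law of $(1-hy(\hat\xi))Z^*$ given $T$. As $L_\theta$ is the law of $Z^*-hy(\xi^*)(\theta+Z^*)$, we have

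$$\mathbb E_\theta W_2^2(\hat L,L_\theta)\le h^2\,\mathbb E_\theta\|D\|^2,\qquad D=(y(\hat\xi)-y(\xi^*))Z^*-y(\xi^*)\theta.$$

It suffices to prove $\limsup\mathbb E_\theta\|D\|^2/r\le1$ along sequences for which $x\to x_0\in[0,\infty]$. Lemma 11 gives $\mathbb E_\theta\|D\|^2/r\le C/(1+x)$, which settles the case $x_0=\infty$.

Let $x_0<\infty$. Then $\xi^*$ and $\hat\xi$ tend to $x_0$ in probability. The second summand of $D$ contributes $x_0y(x_0)^2+o(1)$ to $\mathbb E_\theta\|D\|^2/r$. The cross term contributes $O(\gamma\|\theta\|/r)=o(1)$.

For the first summand let $J=(\hat\xi-\xi^*)^2\|Z^*\|^2/r$. Since $r(\hat\xi-\xi^*)=T-\mathbb E_\theta T-2\langle\theta,Z^*\rangle$,

$$\mathbb E_\theta J=\frac{q(2q+4\|\theta\|^2)+4(q+2)\|\theta\|^2}{r^3}\to1.$$

By Lemma 11, $J$ is bounded in $L^2$. By the profile inequality, the squared difference quotient of $y$ between $\xi^*$ and $\hat\xi$ is always at most one, and is at most $1-x_0y(x_0)^2+o_P(1)$. So the first summand contributes at most $1-x_0y(x_0)^2+o(1)$. The total is at most $1+o(1)$.

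*Part 2.* Write $\hat\lambda=\eta(T)$. Regularity of $y$ and $q/r=\sqrt{r/2}$ give

$$t\eta(t)\le q+Cr,\qquad t|\eta'(t)|\le C\sqrt r\,\eta(t). \tag{14}$$

By Stein's identity [18],

$$R-k=\mathbb E_\theta\big[T\eta(T)^2-2q\eta(T)-4T\eta'(T)\big]\le(Cr-q)\,\mathbb E_\theta\eta(T),$$

which is negative for large $q$. At $\theta=0$, Lemma 11 gives

$$\|(1-\hat\lambda)\sqrt T\|_2\le(1-hy(0))\sqrt q+Ch\gamma\sqrt q,$$

which is the second assertion.

*Part 3.* The map $v\mapsto(1-\eta(\|v\|^2))v$ has derivative $(1-\eta)I-2\eta'vv'$; compare Lemma 16 in [16]. Its eigenvalues lie in $[1/2,1+Ch\sqrt r]$ by (14). The map is radial, so it is a bi-Lipschitz bijection with the stated Lipschitz constant.

Let $\eta_0=hy(x)$ and write $\delta=(1-\eta_0)(V+\psi(V))$, where

$$\psi(v)=\frac{\eta_0-\eta(\|v\|^2)}{1-\eta_0}\,v.$$

The matrix $\nabla\psi$ is symmetric with eigenvalues at least $-1/2$. By a change of variables and Stein's identity, the Kullback–Leibler divergence of the law of $V+\psi(V)$ from that of $V$ equals

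$$\mathbb E_\theta\big[\tfrac12\|\psi\|^2+\operatorname{tr}\nabla\psi-\log\det(I+\nabla\psi)\big].$$

Since $v-\log(1+v)\le v^2$ for $v\ge-1/2$, this is at most

$$C\,\mathbb E_\theta\big[(T+q)(\hat\lambda-\eta_0)^2+T^2\eta'(T)^2\big]\le Ch^2r.$$

Here we used Lemma 11, the bound $\|T\|_2\le Cq(1+x)$, and (14). By Pinsker's inequality, $L_\theta$ is within $Ch\sqrt r$ of $N(-\eta_0\theta,(1-\eta_0)^2I)$ in total variation.

The divergence of this normal law from $\hat L=N(0,(1-\hat\lambda)^2I)$ is at most $C[\eta_0^2\|\theta\|^2+q(\hat\lambda-\eta_0)^2]$. Its expectation is again at most $Ch^2r$, and Pinsker's inequality completes the proof. □

**Theorem 6.** *Consider prediction loss. Let $k\to\infty$, and let $\varepsilon=\varepsilon_k>0$ be arbitrary. Then*

$$\sqrt k-\sqrt{k-\Gamma(\varepsilon)}=(1+o(1))\min\big\{\sqrt k,\ \kappa\,(k/2)^{1/6}\varepsilon\big\}. \tag{15}$$

*For any restricted models with $k_1=o(k)$, there are estimators of the form (3) with $e_W\le\varepsilon$ that dominate least squares for large $k$ and for which $\sqrt k-\sqrt{R(\beta)}$ attains the right side of (15) at all $\beta\in M_R$.*

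*Proof.* For the upper bound we may again assume that $R(0)<\infty$ and that the error $\varepsilon$ is achieved. Let $a=(2/k)^{1/3}$ and $y_k(x)=\sqrt a\,f(ax)_+/\varepsilon$, with $f$ from Proposition 3. Then (5) gives

$$y_k'(x)^2+\frac x{1+2ax}\,y_k(x)^2\le1.$$

Fix $\gamma>0$ and put $x_1=2/\gamma^2$. Since $y_k(x)^2\le2a+1/x$, we have $y_k\le\gamma$ on $[x_1,\infty)$ once $4a\le\gamma^2$. Hence $(1+2ax_1)^{-1/2}(y_k-\gamma)_+$ is a profile, and

$$y_k(0)\le\gamma+\kappa(1+2ax_1)^{1/2}.$$

Thus $y_k(0)\le\kappa+o(1)$, uniformly over estimators. By (5), $\sqrt k-\sqrt{R(0)}\le(a^{-1/2}y_k(0)+1)\varepsilon$. Together with the trivial bound $\sqrt k$, this proves the upper bound.

For the lower bound fix a regular profile. By Proposition 5 we can choose

$$h=\min\{1/y(0),(1-o(1))\varepsilon/\sqrt r\}$$

so that $e_W\le\varepsilon$. Put $\omega=k_1/k$. For some $\lambda=(1-o(1))hy(0)\in[0,1]$ and all $\beta\in M_R$,

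$$R(\beta)/k\le\omega+(1-\omega)(1-\lambda)^2\le(1-\lambda+\lambda\sqrt\omega)^2.$$

So $\sqrt k-\sqrt{R(\beta)}\ge(1-o(1))hy(0)\sqrt k$. As $\sqrt{k/r}\sim(k/2)^{1/6}$, this is (15) with $y(0)$ in place of $\kappa$. Now let the profile vary with $k$ sufficiently slowly, with $y(0)\to\kappa$. □

**Remark 7.** (i) By (15), a risk of $o(k)$ at even one point forces $e_W\ge(2^{1/6}/\kappa-o(1))k^{1/3}$, and this bound is attained.

(ii) An oracle inequality of the Leung–Barron type costs more, because it requires a gain far from the restricted model. Suppose $R(\theta)\le\|\theta\|^2+o(k)$ uniformly in $\theta$, and write the left side of (8) as $sk\eta$. Projecting $\delta-\theta$ on $Z$ and $\theta$ in $L^2$ gives $\mathbb E^sR(\theta)\ge k(1-\eta)^2+sk\eta^2$. For $s=1/5$ this forces $\eta\ge2/3-o(1)$. The first inequality in (9) then yields $e_W^2\ge(2/27-o(1))k$.

## 5. Estimation in total variation: two thresholds

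In this section we use prediction loss $\ell$. The errors $e_H$, $e_C$ and $e_{TV}$ are invariant under nonsingular linear maps, so they apply equally to $\sqrt n(\tilde\beta-\beta)$. They do not control expectations, and we therefore first measure the gain in probability. Recall that least squares has $\ell=k+O_P(\sqrt k)$.

**Theorem 8.** *For an estimator $\tilde\beta$, a parameter $\beta$ and $g>0$, let $P=\mathbb P_\beta(\ell\le k-g)$.*

1. *For every design and every estimator,*

$$e_C\ge P-\frac{63k^{3/4}}g,\qquad e_H\ge\frac{3P-1}4-\frac{63k^{3/4}}g.$$

2. *If $k\to\infty$, $\liminf g/k^{3/4}>0$ and $P\to1$, then $e_C\to1$, $e_{TV}\to1$ and $\liminf e_H\ge1/2$.*
3. *If $k\to\infty$, $g=o(k^{3/4})$ and $k_1\le k/2$, then there are estimators of the form (3) with $P\to1$ uniformly over $\beta\in M_R$ and $e_{TV}\to0$.*

*Proof. Step 1: a random half-space.* Take $\beta=0$ and $0<s\le1$, and work under $\mathbb P^s$. Given $\theta$, let $V^*$ and $\delta^*$ come from an independent replication of the experiment. Then $E=\delta^*-\theta$ has law $L_\theta$ given $\theta$ and the original data. Put

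$$\Omega=\{\|\delta^*\|^2\le k-g\},\qquad P_s=\mathbb P^s(\Omega).$$

With $\zeta$ as in (1), define

$$H=\{v:\langle v,\zeta\rangle\le-sg/4\},\qquad B=\{v:\|v\|\le2\sqrt k\}.$$

Write $\theta=sV^*/(1+s)+\nu$, where $\nu\sim N(0,s(1+s)^{-1}I_k)$ is independent of $(V^*,\delta^*)$. The variable $\chi=\|V^*\|^2/(1+s)$ is chi-square with $k$ degrees of freedom, and $\langle\delta^*,V^*\rangle/(1+s)\le(\|\delta^*\|^2+\chi)/2$. So on $\Omega$ we have $\langle E,\zeta\rangle\le-sg/2+N$, where

$$N=\frac s2(\chi-k)-(\|\theta\|^2-sk)+\langle\delta^*,\nu\rangle-s\langle E,Z\rangle.$$

Note that $Z$ is independent of $(\theta,\delta^*)$. Restricted to $\Omega$, the four terms have $L^2$-norms at most $s\sqrt{k/2}$, $s\sqrt{2k}$, $\sqrt{sk}$ and $2s\sqrt k$. Hence $\|N1_\Omega\|_2\le6\sqrt{sk}$.

On $\Omega$ we also have $E\in B$ unless $\|\theta\|^2>k$, an event of probability at most $s$. Chebyshev's inequality now gives

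$$\mathbb P^s(E\in H\cap B)\ge P_s-s-\frac{576k}{sg^2}=:P_*. \tag{16}$$

*Step 2: proof of Parts 1 and 2.* Every fixed $v\in B$ satisfies $\mathbb P^s(v\in H)\le128k/(sg^2)$. Since $H$ is independent of $\hat L$, the same bound holds for $\mathbb E^s\hat L(H\cap B)$. The set $H\cap B$ is convex, so (16) yields

$$e_C\ge P_s-s-\frac{704k}{sg^2}. \tag{17}$$

Next let $H^\circ$ be a copy of $H$ that is independent of everything else. Then $\mathbb E^s\hat L(H)=\mathbb E^s\hat L(H^\circ)$, and therefore

$$2e_H\ge\mathbb P^s(E\in H)-\mathbb P^s(E\in H^\circ).$$

A fixed point lies in $H^\circ$ with probability at most $1/2$. Splitting according to whether $E\in B$, we see that the last probability is at most $128k/(sg^2)+(1-P_*)/2$. Thus

$$e_H\ge\frac{3P_s-1}4-s-\frac{704k}{sg^2}. \tag{18}$$

By (2), $P_s\ge P-s\sqrt{k/8}$. Part 1 follows from (17) and (18) with $s=20k^{1/4}/g$. If this number exceeds one, Part 1 is trivial.

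For Part 2 take $s=K/\sqrt k$ with $K$ fixed. The likelihood ratio of $N(0,(1+s)I_k)$ to $N(0,I_k)$ has the bounded second moment $(1-s^2)^{-k/2}$. So $P\to1$ implies $P_s\to1$. In (17) and (18) let first $k\to\infty$ and then $K\to\infty$.

*Step 3: proof of Part 3.* Put $\eta=4\max\{g,k^{2/3}\}/k$ and $a=k^{1/4}/\eta$. Then $\eta\to0$, $a/\sqrt k\to\infty$ and $\eta^2a\to0$. Let $w(t)$ equal one for $t\le q+a$, equal zero for $t\ge q+2a$, and be linear in between. With an independent uniform variable $\Upsilon$ on $(0,1)$, set

$$\hat\lambda=\eta\,1\{\Upsilon\le w(T)\},\qquad\hat L=w(T)\,N(0,(1-\eta)^2I)+(1-w(T))\,N(0,I).$$

On $M_R$ we have $w(T)=1$ with probability tending to one. On that event the loss is at most the loss of least squares minus $\eta T$. Since $T/q\to1$ in probability and $\eta q\ge2\max\{g,k^{2/3}\}$, it follows that $P\to1$.

For general $\theta$ let $w_0=w(q+\|\theta\|^2)$. Then

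$$\mathbb E_\theta|w(T)-w_0|\le\sqrt{2q+16a}\,/a\to0.$$

For $\|\theta\|^2\le4a$ this holds because $w$ is $1/a$-Lipschitz. For $\|\theta\|^2>4a$ we have $w_0=0$, and it follows from Markov's inequality applied to the event $|T-\mathbb E_\theta T|>\|\theta\|^2/2$.

Replacing $w(T)$ by $w_0$ therefore changes both $L_\theta$ and $\hat L$ by $o(1)$ in expected total variation, uniformly in $\theta$. The two resulting mixtures differ only in that one component, of weight $w_0$, has mean $-\eta\theta$ instead of zero. If $w_0>0$, then $\eta^2\|\theta\|^2\le2\eta^2a\to0$. Hence $e_{TV}\to0$. □

**Remark 9.** (i) The limits in Part 2 describe complete failure. Total variation never exceeds one, and the constant guess $1/2$ estimates every value of every cdf to within $1/2$. Part 2 applies to the estimator in [16] if $\alpha$ is fixed and $k_1\le k/2$, since its loss on $M_R$ is then $k_1+o_P(k)$.

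(ii) The term $P$ in the bound for $e_C$ is exact. The estimator that reports a fixed point with probability $P$, and $\hat\beta(U)$ otherwise, has $e_{TV}\le P$.

(iii) If $n>k$, the variable $\Upsilon$ can be computed from the residual sum of squares. The estimator in Part 3 is then a function of $Y$ alone.

The estimator in Part 3 is discontinuous, and some instability is necessary to reach $k^{3/4}$. Call an estimator *$\Lambda$-Lipschitz* if $\delta$ is a $\Lambda$-Lipschitz function of $V$. Least squares with a convex penalty, for example the Lasso or ridge regression, is $1$-Lipschitz.

**Theorem 10.** *Let $k\to\infty$.*

1. *For $\Lambda$-Lipschitz estimators with $\Lambda$ fixed, $e_C\to0$ implies $\sup_\beta(k-R(\beta))_+=o(k^{2/3})$.*
2. *Let $0<g=o(k^{2/3})$, $k_1\le k/2$ and $r=(2q^2)^{1/3}$. For large $k$ the estimator (3) with*

$$\hat\lambda=\frac{2g}q\cdot\frac r{r+(T-q)_+}$$

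*is $2$-Lipschitz, dominates least squares, and has $R(\beta)\le k-g$ on $M_R$. It satisfies $e_{TV}\to0$ and $e_W\to0$.*

*Proof.* Part 2 is Proposition 5 with $y(x)=1/(1+x)$ and $h=2g/q$, for which $h\sqrt r\to0$.

For Part 1, write $d_C$ for the distance over closed convex sets. Choose $\hat L$ and $\varepsilon>0$ with $\sup_\theta\mathbb E_\theta d_C(\hat L,L_\theta)\le\varepsilon\to0$. We bound the gain at zero. All constants depend only on $\Lambda$, so the bound holds uniformly over the point considered.

Let $\mu$, $S$ and $\bar f$ be as in the proof of Proposition 3, and put $\rho(\theta)=\mathbb E_\theta\|\delta-\theta\|$. Both $\mu$ and $\rho$ are $(\Lambda+1)$-Lipschitz. By the Gaussian Poincaré inequality, the norm and every linear functional of norm one have variance at most $\Lambda^2$ under $L_\theta$. Balls and half-spaces are convex, so Lemma 13 shows that, for small $\varepsilon$,

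$$d_C(L_\theta,L_\vartheta)\le40\varepsilon\quad\Longrightarrow\quad|\rho(\theta)-\rho(\vartheta)|+\|\mu(\theta)-\mu(\vartheta)\|\le C\sqrt\varepsilon. \tag{19}$$

We also use the following consequence of Chebyshev's inequality. If a variable with variance at most $v$ lies in $[-b,b]$ with probability at least $1/2$, then its mean has modulus at most $b+2\sqrt v$.

*Step 1.* Fix $\theta$ and $t\le k^{-1/2}$. Draw $\vartheta\sim N(\theta,tI_k)$, and then draw the data from $\mathbb P_\vartheta$. By Markov's inequality and (2), $\hat L$ is within $20\varepsilon$ of both $L_\theta$ and $L_\vartheta$ with probability at least $0.9-8^{-1/2}>1/2$. Since $\operatorname{Var}\rho(\vartheta)\le Ct$, (19) gives

$$|\mathbb E\rho(\vartheta)-\rho(\theta)|\le C(\sqrt\varepsilon+k^{-1/4}).$$

Put $s=k^{-1/3}$ and apply this bound $\lceil k^{1/6}\rceil$ times with $t=s/\lceil k^{1/6}\rceil$. This gives $\mathbb E^s\rho(\theta)\le\rho(0)+o(k^{1/6})$. As $S\le\sqrt R\le\rho+\Lambda$ and $\rho(0)\le\sqrt{R(0)}$, we obtain

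$$\sqrt k-\sqrt{R(0)}\le\bar f(s)+o(k^{1/6}). \tag{20}$$

*Step 2.* Under $\mathbb P^s$, let $\theta$ and $\vartheta$ be conditionally independent draws from the posterior given the data. They are jointly normal, with covariance matrix of norm at most $2s$, and $\mathbb E^s[\vartheta\mid\theta]=s\theta/(1+s)$. Put $J=\langle\mu(\vartheta)-\mu(\theta),\theta-\vartheta\rangle$. By (8),

$$\mathbb E^sJ=-\frac2{1+s}\mathbb E^s\langle\mu(\theta),\theta\rangle\ge\frac{2s\sqrt k}{1+s}\,\bar f(s).$$

The premise of (19) holds with probability at least $0.9$, and $\|\theta-\vartheta\|^2\le10sk$ with probability at least $0.8$. So $|J|\le C\sqrt{\varepsilon sk}$ with probability at least $1/2$.

The gradient of $J$ in $(\theta,\vartheta)$ has norm at most $C\|\theta-\vartheta\|$. The Poincaré inequality thus gives $\operatorname{Var}J\le Cs^2k$. It follows that $\mathbb E^sJ\le C\sqrt{sk}(\sqrt\varepsilon+\sqrt s)$, and hence

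$$\bar f(s)\le C(\sqrt{\varepsilon/s}+1)=o(k^{1/6}).$$

Insert this in (20) and multiply by $2\sqrt k$. □

## Appendix A: Some technical results

**Lemma 11.** *Let $\xi$ be a polynomial of degree at most two in independent standard normal variables. Suppose it has mean $x\ge0$ and variance at most $K\gamma^2(1+x)$, where $0<\gamma\le1$. Let $y:\mathbb R\to[0,\infty)$ be Lipschitz and constant on $(-\infty,0]$, with $(1+v)y(v)\le K$ and $(1+v)^2|y'(v)|\le K$ for almost all $v>0$. Then, with $C$ depending only on $K$,*

$$\|\xi-x\|_8\le C\gamma(1+x)^{1/2},\qquad\|y(\xi)\|_4\le\frac C{1+x},\qquad\|y(\xi)-y(x)\|_4\le\frac{C\gamma}{(1+x)^{3/2}}.$$

*Proof.* Gaussian hypercontractivity gives $\|\xi-x\|_m\le(m-1)\|\xi-x\|_2$ for $m\ge2$; see [9, Chapter 5]. This proves the first bound. With $m=16$ it also gives $\mathbb P(\xi<x/2)\le Cx^{-8}$ for $x\ge1$. Hence $\|(1+\xi_+)^{-1}\|_8\le C/(1+x)$ for all $x\ge0$, which implies the second bound.

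Integrating the bound on $y'$ gives

$$|y(\xi)-y(x)|\le\frac{K|\xi-x|}{(1+\xi_+)(1+x)}.$$

The third bound follows by Hölder's inequality. □

**Lemma 12.** *We have $1\le\kappa\le2$, and $\kappa$ is the supremum of $y(0)$ over regular profiles.*

*Proof.* Every profile satisfies $y(0)\le y(1)+1\le2$, and $y_0(x)=1/(1+x)$ is a regular profile. Given a profile $y$ with $y(0)>0$, and $0<\gamma<1$, put

$$y_1(x)=\big(\min_{0\le v\le x}y(v)-\gamma\big)_+.$$

This function is nonincreasing and vanishes for $x\ge\gamma^{-2}$. It is a profile, because $|y_1|\le|y|$ and $|y_1'|\le|y'|$ almost everywhere. Profiles form a convex set, so $(1-\gamma)y_1+\gamma y_0$ is a profile, and it is regular. Its value at zero tends to $y(0)$ as $\gamma\to0$. □

**Lemma 13.** *Suppose two distributions on $\mathbb R$ have variances at most $\Lambda^2$ and their cdfs differ everywhere by at most $d\in(0,1/4]$. Then their means differ by at most $6\Lambda\sqrt d$.*

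*Proof.* The means are at most $4\Lambda$ apart. Otherwise Chebyshev's inequality would make the cdfs differ by at least $1/2$ at the midpoint. At distance $v$ from the interval between the means, the cdfs differ by at most $\Lambda^2/v^2$. So for every $t>0$ the integral of their absolute difference is at most $(4\Lambda+2t)d+2\Lambda^2/t$. This integral bounds the difference of the means. Take $t=\Lambda/\sqrt d$. □
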